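# Weakly non-Hermitian Dirac spectra at arbitrary volume in a Gaussian lattice model of QCD₃ with many colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akemann proposed that an elliptic random matrix ensemble with massive flavors describes the complex Dirac eigenvalues of three-dimensional QCD at small chemical potential. We prove this for a local model with an actual chemical potential $\mu$. It is Wegner's gauge invariant Gaussian lattice model with $n$ colors and hopping variance $\kappa<1/(4d)$, on a torus of side $L$ in dimension $d\ge3$, with $n$ and $L$ even and $2N_f\ge4$ dynamical quarks. As $n\to\infty$ with $\alpha^2=8\kappa nL^d\mu^2$ fixed, all microscopic correlation functions at the origin converge weakly to Akemann's. The convergence is uniform in $L$, so the volume may be sent to infinity first. We also obtain the correlations when the phase of the quark determinant is kept. For all $N_f\ge1$ the partition function converges to an integral over $U(2N_f)/(U(N_f)\times U(N_f))$. The proof uses Gaussian domination to show that the total current of the flavor field is negligible.

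## 1 Introduction

A Dirac operator couples neighboring points of space-time, whereas a random matrix couples all of its indices equally. The use of Random Matrix Theory (RMT) in QCD rests on the expectation that the smallest eigenvalues do not notice this difference. A chemical potential is a severe test of that expectation, since it singles out one direction and makes the spectrum complex.

For QCD₃ at zero chemical potential the RMT predictions were obtained in [3]. Akemann [1] observed that adding an imaginary constant to the random matrix merely shifts its spectrum. He replaced the Dirac operator by an elliptic complex matrix and, building on Fyodorov, Khoruzhenko and Sommers [2], computed all correlation functions with $2N_f$ massive quarks. The model was not derived from an underlying theory. Its non-Hermiticity parameter $\alpha$ was only tentatively related to $\mu$, the quark determinant had to be taken in absolute value, and the finite-volume partition function was left open.

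At the level of theoretical physics such questions are answered by the zero-momentum part of a sigma model. See [4] for imaginary vector potentials and [5, 6] for the chiral theory. The rigorous results on weak non-Hermiticity that we know of concern ensembles without spatial structure [7, 8, 9]. For Hermitian band matrices, the delocalization and universality theorems of [10] require the block size to be at least a power of the volume. Ginibre and Poisson statistics of non-Hermitian block band matrices are the subject of [11]. These rigorous works treat the quenched measure.

Here we derive the weakly non-Hermitian correlation functions of [1] from a nearest-neighbor model with dynamical quarks, with no restriction on the volume. We use Wegner's model [12]. It has local $U(n)$ gauge invariance and the flavor symmetry of QCD₃, but its links are Gaussian and it has no plaquette action or spin structure. The number of colors $n$ tends to infinity, as slowly as we like compared with the volume. The eigenvalue result needs at least four flavors.

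The main difficulty is one of size. With $N=nL^d$, the relevant chemical potential is $\mu\sim N^{-1/2}$, and the effect to be computed is of order $N\mu^2\sim1$. The term linear in $\mu$, a total current, is nominally of order $N\mu\sim\sqrt N$. The infrared bound of Fröhlich, Simon and Spencer [14] shows that the flavor field is nearly constant, but this alone does not make the current small. We apply their Gaussian domination to rotations of the field about an arbitrary center. Choosing the center near the condensate shows that the current tends to zero.

A second difficulty is that this method controls only polynomial averages. We therefore let every pair of flavors have its own covariance. Differentiating in these covariances gives mean square estimates for the actual Dirac operator, which apply to non-polynomial observables.

Section 2 defines the model and states the results. Section 3 contains the estimates on the flavor field. Section 4 treats the Hermitian operator, by the loop equation method of Bourgade and Huang [16]. Section 5 turns on the chemical potential and completes the proofs, and section 6 lists what remains open.

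## 2 General result: massive correlation functions on the lattice

Fix $d\ge3$, $0<\kappa<1/(4d)$, $N_f\ge1$, and real rescaled masses $m_1,\dots,m_{N_f}$, which may vanish or coincide. Put $r=2N_f$. Let $n$ and $L\ge4$ be even, and set $V=L^d$, $N=nV$.

On the torus $(\mathbb Z/L\mathbb Z)^d$ let $(T_\nu\eta)_x=\eta_{x+e_\nu}$ for $\nu=0,\dots,d-1$, and define
$$S=1+\kappa\sum_\nu(T_\nu+T_\nu^{-1}-2),\qquad 1-4d\kappa\le S\le1 .$$
A matrix index $i$ consists of a site $x(i)$ and one of $n$ colors. For a $V\times V$ matrix such as $S$ we write $S_{ij}=S_{x(i)x(j)}$. Let $H$ be the centered Hermitian Gaussian $N\times N$ matrix with
$$\mathbb E\,H_{ij}H_{kl}=\delta_{il}\delta_{jk}S_{ij}/n .$$
The chemical potential $\mu\in\mathbb R$ enters through the temporal links, as in [13]:
$$D(\mu)_{ij}=\begin{cases}e^{\pm\mu}H_{ij}&\text{if }x(j)=x(i)\pm e_0,\\ H_{ij}&\text{otherwise.}\end{cases}$$
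Thus $D(\mu)^*=D(-\mu)$.

For any matrix $J$ put $p_J(\xi)=\det(J-\xi/N)$. We consider two quark weights,
$$W_{\rm iso}(p)=\prod_{f=1}^{N_f}|p(\mathrm im_f)|^2,\qquad W_{\rm bar}(p)=\prod_{f=1}^{N_f}p(\mathrm im_f)\,p(-\mathrm im_f).$$
The first is the weight of [1] and corresponds to an isospin chemical potential. The second is complex and corresponds to a baryon chemical potential. Let $Z_\bullet=\mathbb E\,W_\bullet(p_{D(\mu)})$, where $\bullet$ is either label, and let $Z_0=\mathbb E(\det H)^r$.

All limits are taken along an arbitrary sequence of triples $(n,L,\mu)$ such that
$$n\to\infty,\qquad 8\kappa N\mu^2\to\alpha^2\in[0,\infty). \tag{2.1}$$
No relation between $L$ and $n$ is assumed.

Let $\omega_\alpha$ be the product of Lebesgue measure in $\operatorname{Re}\xi$ and the centered Gaussian law of variance $\alpha^2/4$ in $\operatorname{Im}\xi$. With respect to $\omega_\alpha$, the flavorless kernel of [2] is
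$$\mathcal K_0(\xi,\eta)=\frac1{2\pi}\int_{-1}^1e^{-\alpha^2u^2/2+\mathrm iu(\xi-\bar\eta)}\,du .$$
Define
$$\mathcal K_\bullet(\xi,\eta)=\det\begin{bmatrix}\mathcal K_0(\xi,\eta)&E_b(\xi)\\ \mathcal K_0(\zeta_a,\eta)&E_b(\zeta_a)\end{bmatrix}\Big/\det[E_b(\zeta_a)] \tag{2.2}$$
with the following nodes $\zeta_a$ and functions $E_b$.

- For $\mathcal K_{\rm iso}$ the nodes are $\mathrm im_f$ and the functions are $\mathcal K_0(\cdot,\mathrm im_f)$.
- For $\mathcal K_{\rm bar}$ the nodes are $\pm\mathrm im_f$ and the functions are $\xi^l\cos\xi$ and $\xi^l\sin\xi$, $0\le l<N_f$.

At coinciding nodes (2.2) is understood as a limit.

**Theorem 1.** *In the setting above let $N_f\ge2$, and let $\xi_1,\dots,\xi_N$ be the eigenvalues of $ND(\mu)$. For both weights, every $k\ge1$ and every continuous compactly supported $\phi$ on $\mathbb C^k$, in the limit (2.1),*
$$\frac1{Z_\bullet}\mathbb E\Big[W_\bullet(p_{D(\mu)})\!\!\sum_{j_1,\dots,j_k\ \rm distinct}\!\!\phi(\xi_{j_1},\dots,\xi_{j_k})\Big]\to\int\phi(\eta)\det_{j,l\le k}[\mathcal K_\bullet(\eta_j,\eta_l)]\prod_{j=1}^k\omega_\alpha(d\eta_j).$$

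For $W_{\rm iso}$, the Schur complement formula identifies the right side with the massive correlation functions in section 3 of [1]. Since the sequence is arbitrary, the convergence is uniform in the volume. That is, given $\phi$, $\alpha$ and $\varepsilon>0$, there is $n_0$ such that the error at $8\kappa N\mu^2=\alpha^2$ is below $\varepsilon$ for all even $n\ge n_0$ and all even $L\ge4$.

Let $\gamma=\operatorname{diag}(1_{N_f},-1_{N_f})$, $M=\operatorname{diag}(m_1,\dots,m_{N_f},-m_1,\dots,-m_{N_f})$ and $Q_U=U\gamma U^*$.

**Theorem 2.** *In the same setting, for every $N_f\ge1$ and in the limit (2.1),*
$$\frac{Z_{\rm iso}}{Z_0}\to\int_{U(2N_f)}\exp\Big(\operatorname{Tr}MQ_U-\frac{\alpha^2}{16}\operatorname{Tr}[Q_U,\gamma]^2\Big)dU ,$$
*where $dU$ is normalized Haar measure. The ratio $Z_{\rm bar}/Z_0$ tends to the same integral with $\alpha=0$.*

Constants $C$ below do not depend on $n$ or $L$. We shall compare with the GUE of size $N$, which is the one-site model $V=1$, $n=N$, $S=1$.

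## 3 The flavor field and its zero mode

### 3.1 Representation at finite $N$

Let $\mathsf C^{ab}=(\mathsf C^{ba})^T$, $1\le a,b\le r$, be translation invariant complex $V\times V$ matrices. Define $\mathcal Z(\mathsf C,\xi)$ as the average of $\prod_{a=1}^rp_{J^a}(\xi_a)$ computed by Wick's rule from
$$\mathbb E\,J^a_{ij}J^b_{kl}=\delta_{il}\delta_{jk}\,\mathsf C^{ab}_{ij}/n. \tag{3.1}$$
This is a polynomial in $\mathsf C$ and $\xi$, so no positivity is needed to define it.

We use the standard fermionic duality. Write the determinants as Grassmann integrals and put $\mathcal M_x^{ab}=\sum_{i:x(i)=x}\bar\psi^a_i\psi^b_i$. The average (3.1) produces the factor
$$\exp\Big(-\frac1{2n}\sum\mathsf C^{ab}_{xy}\mathcal M^{ab}_x\mathcal M^{ba}_y\Big).$$
This is also the Wick average of $\exp(\mathrm i\sum Q_x^{ab}\mathcal M_x^{ab})$ when the only contractions are $\mathbb E\,Q^{ab}_xQ^{ba}_y=\mathsf C^{ab}_{xy}/n$. The Grassmann integral then gives $\prod_x\det(\mathrm iQ_x-\Xi/N)^n$, where $\Xi=\operatorname{diag}(\xi_a)$.

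Let $\mathcal E$ be the Euclidean space of Hermitian $r\times r$ matrices, with $(X,Y)=\operatorname{Tr}XY$. For fields this form is summed over sites. We extend it bilinearly to complex fields, and the words symmetric and antisymmetric refer to it. Put $(\mathsf C\sigma)^{ab}=\mathsf C^{ab}\sigma^{ab}$ and $w(Q)=(\det Q)^n$. Since $\mathrm i^{rn}=1$, we have shown that $\mathcal Z(\mathsf C,\xi)=\mathcal Y(\mathsf C,\mathrm i\Xi/N)$, where
$$\mathcal Y(\mathsf C,h)=\prod_xw\Big(\frac{\partial}{\partial\sigma_x}\Big)\exp\Big[\frac{(\sigma,\mathsf C\sigma)}{2n}+(h,\sigma)\Big]\Big|_{\sigma=0} \tag{3.2}$$
is the Gaussian average of $\prod_xw(Q_x)$ with mean $h$ and covariance $\mathsf C/n$. We use (3.2) for any symmetric operator $\mathsf C$ on fields.

As $S>0$ and $n$ is even, $Z_0=\mathcal Y(S,0)$ normalizes a probability measure $\langle\cdot\rangle$ with density proportional to
$$e^{-\frac n2(Q,S^{-1}Q)}\prod_x(\det Q_x)^n .$$
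Shifting the mean gives
$$\mathcal Y(S,h)/Z_0=\big\langle e^{\,n(h,S^{-1}Q)}\big\rangle\, e^{-\frac n2(h,S^{-1}h)}. \tag{3.3}$$
Set
$$\bar Q=\frac1V\sum_xQ_x,\qquad\delta^2=\frac1V\sum_x|Q_x-\bar Q|^2,\qquad q^2=|\bar Q|^2+\delta^2 .$$

By homogeneity of $w$, the variable $\chi^2=n(Q,S^{-1}Q)$ is chi-square with $rN+r^2V$ degrees of freedom. Also $q^2\le\chi^2/N$. Hence
$$\limsup\,\langle e^{tq^2}\rangle<\infty\quad\text{for every }t. \tag{3.4}$$
Gaussian concentration gives $\langle e^{t\chi}\rangle\le e^{t\langle\chi\rangle+t^2/2}$. Inserting this in (3.3), with $N_f$ of the $\xi_a$ equal to $\xi$ and the others equal to $\bar\xi$, yields
$$\mathbb E|p_H(\xi)|^r\le Z_0\exp\Big(C|\operatorname{Im}\xi|+\frac{r|\operatorname{Re}\xi|^2}{2N}\Big),\qquad\xi\in\mathbb C. \tag{3.5}$$

Let $\nabla=T_0-T_0^{-1}$. For an antisymmetric operator $\Omega$ on $\mathcal E$, possibly complex, define the *current*
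$$\mathcal J_\Omega=\frac n{2\sqrt N}\,(Q,\Omega\nabla S^{-2}Q).$$

**Lemma 3.** *Let $\mathsf C=S+N^{-1/2}\Omega\nabla+N^{-1}B$, with $B$ symmetric and translation invariant. Let $B_0$ be the action of $B$ on constant fields, and let $b$ be a constant field. If $\|\Omega\|,\|B\|,|b|\le A$ and $n\ge n_0(A)$, then*
$$\mathcal Y(\mathsf C,b/N)/Z_0=\Big\langle\exp\Big[\mathcal J_\Omega+\tfrac12(\bar Q,B_0\bar Q)+(b,\bar Q)+R\Big]\Big\rangle,$$
$$|R|\le C(\|\Omega\|^2+\|B\|)\delta^2+C_A\,n^{-1/2}(1+q^2).$$
*Here $b$ and $\bar Q$ are regarded as single matrices, $C$ is independent of $A$, and $R$ is real for real data.*

*Proof.* For $\mathsf C$ near $S$, analytic continuation shows that (3.2) is an integral against the usual Gaussian density. We divide this density by the one for $(S,0)$.

The operator $S$ commutes with all translation invariant operators, so
$$\mathsf C^{-1}=S^{-1}-N^{-1/2}\Omega\nabla S^{-2}-N^{-1}B'+O_A(N^{-3/2}),\qquad B'=S^{-2}B-S^{-3}\Omega^2\nabla^2 .$$
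The quadratic part of the exponent therefore changes by $\mathcal J_\Omega+(Q,B'Q)/2V+O_A(N^{-1/2}q^2)$. Now $B'$ preserves the fields of mean zero and equals $B_0$ on constants. Thus
$$(Q,B'Q)/V=(\bar Q,B_0\bar Q)+O(\|B'\|\delta^2).$$
The mean $b/N$ contributes $(b,\bar Q)+O_A((1+q)/N)$. Finally $\operatorname{Tr}\Omega=0$ gives $\log\det(S^{-1}\mathsf C)=O_A(V/N)=O_A(1/n)$. ∎

### 3.2 Gaussian domination and the current

Note that $(\sigma,S\sigma)=\sum_x|\sigma_x|^2-\kappa\sum_{x,\nu}|\sigma_x-\sigma_{x+e_\nu}|^2$. Fix one direction $\nu$ and Euclidean motions $g_x$ of $\mathcal E$. Let $\mathcal Y_g$ be the expression (3.2) for $\mathcal Y(S,0)$, with $|\sigma_x-\sigma_{x+e_\nu}|^2$ replaced by $|\sigma_x-g_x\sigma_{x+e_\nu}|^2$ in that direction.

The next lemma is the transfer matrix form of the argument of [14]. Salmhofer and Seiler [15] used Gaussian domination for single-site weights of fermionic origin.

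**Lemma 4.** $|\mathcal Y_g|\le Z_0$.

*Proof.* Cut the torus into slices $t\in\mathbb Z/L\mathbb Z$ perpendicular to $e_\nu$, with configurations $\sigma^t\in\mathcal F=\mathcal E^{L^{d-1}}$. The exponential in (3.2) becomes
$$\prod_t\rho(\sigma^t)\exp\Big(-\frac\kappa{2n}|\sigma^t-g^t\sigma^{t+1}|^2\Big),$$
where $\rho$ is real and smooth and each $g^t$ is a motion of $\mathcal F$.

Let $\mathsf k_\sigma$ be the positive unit vector in $L^2(\mathcal F)$ proportional to $y\mapsto e^{-\kappa|y-\sigma|^2/n}$. The inner product of $\mathsf k_\sigma$ and $\mathsf k_{\sigma'}$ is $e^{-\kappa|\sigma-\sigma'|^2/2n}$. Moreover $\mathsf k_{g^t\sigma}=U_t\mathsf k_\sigma$ for a unitary operator $U_t$.

Apply the product of the $w(\partial/\partial\sigma_x)$ over one slice to $\rho(\sigma)\mathsf k_\sigma\mathsf k_\sigma^*$, at $\sigma=0$. Since $w$ is a real polynomial, the result is a self-adjoint operator $\mathcal T$ of finite rank, and
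$$\mathcal Y_g=\operatorname{Tr}(\mathcal TU_0\cdots\mathcal TU_{L-1}).$$
Hölder's inequality for Schatten norms gives $|\mathcal Y_g|\le\operatorname{Tr}|\mathcal T|^L$. As $L$ is even, this equals $\operatorname{Tr}\mathcal T^L=Z_0$. ∎

Translations give the usual infrared bound.

**Lemma 5.** $\langle\delta^2\rangle\le C/n$.

*Proof.* Take $g_x\sigma=\sigma+n\eta_x/\kappa$ for a real field $\eta$, and put $h=(1-T_\nu)^T\eta$. Then $\mathcal Y_g=e^{-n|\eta|^2/2\kappa}\mathcal Y(S,h)$. Expanding Lemma 4 and (3.3) to second order in $\eta$ gives
$$\langle(\eta,(1-T_\nu)S^{-1}Q)^2\rangle\le C|\eta|^2/n .$$
Apply this to the real and imaginary parts of plane waves with momentum $0\ne\theta\in(-\pi,\pi]^d$, choosing $\nu$ with $|\theta_\nu|$ maximal. The unitary Fourier transform of $Q$ then satisfies $\langle|\hat Q(\theta)|^2\rangle\le C/(n|\theta|^2)$. For $d\ge3$ the sum $V^{-1}\sum_{\theta\ne0}|\theta|^{-2}$ is bounded. ∎

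Rotations control the current.

**Lemma 6.** *Let $\Omega$ be real antisymmetric with $\|\Omega\|\le1$. Then $\mathcal J_\Omega\to0$ in probability, and $\limsup\langle e^{t\mathcal J_\Omega}\rangle<\infty$ for every real $t$.*

*Proof.* Fix $t\in\mathbb R$ and $c\in\mathcal E$. In Lemma 4 take $\nu=0$ and
$$g_x\sigma=nc+\mathcal O(\sigma-nc),\qquad\mathcal O=\exp\big(t\Omega/(\kappa\sqrt N)\big).$$
This adds $(\sigma-nc,P(\sigma-nc))/2n$ to the exponent in (3.2), where
$$P=\kappa\big[(\mathcal O-1)T_0+(\mathcal O^T-1)T_0^{-1}\big]=N^{-1/2}t\Omega\nabla+N^{-1}B,\qquad\|B\|\le t^2/\kappa .$$
Hence $\mathcal Y_g=e^{(c,B_0c)/2}\,\mathcal Y(S+P,-B_0c/N)$. In Lemma 3 the three terms containing $B_0$ now combine into $\frac12(\bar Q-c,B_0(\bar Q-c))$. Lemma 4 therefore gives, for large $n$,
$$\Big\langle\exp\Big[t\mathcal J_\Omega-C_1t^2\big(|\bar Q-c|^2+\delta^2\big)-C_{t,c}\,n^{-1/2}(1+q^2)\Big]\Big\rangle\le1, \tag{3.6}$$
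with $C_1$ independent of $t$ and $c$. The case $c=0$, together with (3.4) and Cauchy–Schwarz, bounds the exponential moments.

Next fix $\varepsilon>0$ and $0<\rho<1<A$. Cover the ball of radius $A$ in $\mathcal E$ by at most $C(A/\rho)^{r^2}$ balls of radius $\rho$. For each center $c$, apply (3.6) with $t=\pm\varepsilon/(4C_1\rho^2)$. By Markov's inequality, the event
$$|\mathcal J_\Omega|>\varepsilon,\quad q\le A,\quad\delta\le\rho,\quad|\bar Q-c|\le\rho$$
has probability at most $2e^{-\varepsilon^2/(8C_1\rho^2)}+o(1)$. Summing over the centers and using Lemma 5 and (3.4),
$$\limsup\operatorname{Prob}(|\mathcal J_\Omega|>\varepsilon)\le CA^{-2}+C(A/\rho)^{r^2}e^{-\varepsilon^2/(8C_1\rho^2)} .$$
Let $\rho\to0$ and then $A\to\infty$. ∎

### 3.3 Reduction to the zero mode

Call a family of covariances *weak* if
$$\mathsf C^{ab}=S+N^{-1/2}\Omega_{ab}\nabla+N^{-1}B^{ab},$$
where the numbers $\Omega_{ab}=-\Omega_{ba}$ and the norms $\|B^{ab}\|$ are bounded. Let $\beta_{ab}$ be the row sum of $B^{ab}$.

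**Proposition 7.** *For weak covariances and bounded $\xi_a$, uniformly within any fixed bounds,*
$$\frac{\mathcal Z(\mathsf C,\xi)}{Z_0}=\Big\langle\exp\Big[\mathrm i\sum_a\xi_a\bar Q^{aa}+\frac12\sum_{a,b}\beta_{ab}|\bar Q^{ab}|^2\Big]\Big\rangle+o(1).$$
*In particular the left side stays bounded.*

*Proof.* Use Lemma 3 with $(\Omega X)^{ab}=\Omega_{ab}X^{ab}$, which is antisymmetric. Expand $\Omega$ in a fixed basis $\Omega^{(l)}$ of real antisymmetric operators. Then
$$|\mathcal J_\Omega+R|\le C\sum_l|\mathcal J_{\Omega^{(l)}}|+C\delta^2+Cn^{-1/2}(1+q^2).$$
By Lemmas 5 and 6 the right side tends to zero in probability. Lemma 6 and (3.4) give uniform integrability. ∎

For the GUE we have $\nabla=0$ and $\delta=0$, so (3.5) and Proposition 7 hold there too.

Call a real translation invariant matrix $K$ *null* if its row sums vanish and $K=N^{-1/2}c\nabla+N^{-1}K'$, with the number $c$ and $\|K'\|$ bounded. Write $\partial_{ij}p_J$ for the derivative of $p_J$ in $J_{ij}$. For two such determinants $p_1,p_2$ set
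$$\Gamma_K(p_1,p_2)=\frac1n\sum_{i,j}K_{ij}\,\partial_{ij}p_1\,\partial_{ji}p_2,\qquad\Delta_Kp_1=\frac1n\sum_{i,j}K_{ij}\,\partial_{ij}\partial_{ji}p_1 .$$

**Corollary 8.** *Let $K$ be null. The following hold uniformly for bounded parameters.*

*(a) Let $r\ge4$, and let $J$ be a centered Gaussian matrix such that $J$ and $J^*$ have weak covariances of the form (3.1). Then*
$$\mathbb E\,\big|\Gamma_K(p_J(\xi),p_{J^*}(\eta))\big|^2\,|p_J(\zeta)|^{r-4}=o(Z_0).$$

*(b) Let $r\ge2$, $K=K^T$ and $p_a=p_H(\xi_a)$. Then each of*
$$\mathbb E\,|\Delta_Kp_1|^2|p_2|^{r-2},\qquad\mathbb E\,(\Delta_Kp_1)p_2\cdots p_r,\qquad\mathbb E\,\Gamma_K(p_1,p_2)p_3\cdots p_r$$
*is $o(Z_0)$.*

*Proof.* Take $(J^1,\dots,J^4)=(J,J^*,J^*,J)$ at the points $(\xi,\eta,\bar\xi,\bar\eta)$. Take the remaining matrices in pairs $(J,J^*)$ at $(\zeta,\bar\zeta)$. Add $zK$ to $\mathsf C^{12}$ and $z'K^T$ to $\mathsf C^{34}$, and add the transposes to $\mathsf C^{21}$ and $\mathsf C^{43}$.

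By Wick's rule, $\partial_z\partial_{z'}\mathcal Z$ at $z=z'=0$ is the average in (a). The numbers $\beta_{ab}$ do not depend on $z,z'$. Proposition 7 on $|z|,|z'|\le1$ and Cauchy's estimate thus prove (a).

Similarly, adding $2zK$ to $\mathsf C^{aa}$ and differentiating replaces $p_a$ by $\Delta_Kp_a$. Doing so for two conjugate factors gives the first claim in (b). The other two are first derivatives. ∎

## 4 Microscopic limit I: vanishing chemical potential

In this section $H$ is either the lattice matrix or the GUE, and $p=p_H$. Let $\lambda_j$ be the eigenvalues of $NH$, and put
$$\hat p=\frac p{p(\mathrm i)},\qquad s(\xi)=-\frac{p'(\xi)}{p(\xi)}=\sum_j\frac1{\lambda_j-\xi},\qquad\varrho_j=\frac1{1+\lambda_j^2}.$$
Let $\hat{\mathbb E}$ denote the probability average with weight $|p(\mathrm i)|^r$. Since $|p(\mathrm i)|\ge|p(0)|$, (3.5) gives $Z_0\le\mathbb E|p(\mathrm i)|^r\le CZ_0$ and
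$$\hat{\mathbb E}|\hat p(\xi)|^r\le\exp\big(C|\operatorname{Im}\xi|+r|\operatorname{Re}\xi|^2/2N\big). \tag{4.1}$$

**Lemma 9.** *Under $\hat{\mathbb E}$, the variable $|s(\xi)|$ has bounded exponential moments of all orders for each $\xi\notin\mathbb R$. The supremum of $|\hat p|$ on a compact set, and that of $1/|\hat p|$ on a compact subset of $\mathbb C\setminus\mathbb R$, have bounded moments of all orders.*

*Proof.* We have $\sum_j\varrho_j=\operatorname{Im}s(\mathrm i)$. Concavity of the logarithm gives, for $y\ge1$,
$$|\hat p(\mathrm iy)|^2=\prod_j\big(1+(y^2-1)\varrho_j\big)\ge y^{2\operatorname{Im}s(\mathrm i)}. \tag{4.2}$$
So (4.1) bounds the exponential moments of $\operatorname{Im}s(\mathrm i)$.

Expanding the logarithm of $\hat p(\xi)=\prod_j\big(1-\frac{\xi-\mathrm i}{\lambda_j-\mathrm i}\big)$ gives
$$\log|\hat p(\xi)|=-\operatorname{Re}[(\xi-\mathrm i)s(\mathrm i)]+O(\operatorname{Im}s(\mathrm i)). \tag{4.3}$$
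This holds locally uniformly off $\mathbb R$, and as an upper bound locally uniformly in $\mathbb C$. Take $\xi=\mathrm i+t$ with $t$ real. Then (4.1) and Cauchy–Schwarz bound the exponential moments of $\operatorname{Re}s(\mathrm i)$. The remaining claims follow from (4.3) and $s(\xi)=s(\mathrm i)+O(\operatorname{Im}s(\mathrm i))$. ∎

We give the space of entire functions the topology of locally uniform convergence.

**Proposition 10.** *(a) For $N_f\ge2$, the function $\hat p$ converges in law under $\hat{\mathbb E}$. The limit is the same for the lattice model and the GUE.*

*(b) For $N_f\ge1$, the matrix $\bar Q$ converges in law under $\langle\cdot\rangle$ to $Q_U$ with Haar distributed $U$.*

The linear equations below, and the counting of their solutions, follow [16]. Our observables carry $2N_f$ additional determinants, and we select the solution by a positivity argument in the spirit of Vafa and Witten [17].

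*Proof.* By Lemma 9, $\hat p$ is tight. Pass to a convergent subsequence. For charges $c_1,\dots,c_\ell\in\{\pm1\}$ with $\sum c_a=r$, put $\mathcal U=\prod_ap(u_a)^{c_a}$. By Lemma 9 the limit
$$F(u)=\lim\frac{\mathbb E\,\mathcal U}{\mathbb E|p(\mathrm i)|^r}=\lim\hat{\mathbb E}\Big[\hat p(-\mathrm i)^{-N_f}\prod_a\hat p(u_a)^{c_a}\Big]$$
exists locally uniformly, and is holomorphic, wherever the $u_a$ with $c_a=-1$ are non-real. If $N_f=1$ we allow only positive charges. We show that $F$ is uniquely determined.

*The equations.* Let the $u_a$ be distinct and non-real. Write $p_a=p(u_a)$, $s_a=s(u_a)$ and $u_{ab}=u_a-u_b$. Multiply the identity $\sum H_{ij}\partial_{ij}p_a/p_a=N+u_as_a$ by $\mathcal U$ and integrate by parts:
$$\mathbb E\,\mathcal U(N+u_as_a)=\mathbb E\,\mathcal U\Big[\frac{\Delta_Sp_a}{p_a}-\frac{\Gamma_S(p_a,p_a)}{p_a^2}+\sum_bc_b\frac{\Gamma_S(p_a,p_b)}{p_ap_b}\Big].$$
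Divide by $N$ and write $S/N=\Pi/N+K$, where $\Pi_{xy}=1/V$. The matrix $K$ is symmetric and null.

For $r\ge4$, Corollary 8 says that $\Delta_Kp_a/p(\mathrm i)$ and $\Gamma_K(p_a,p_b)/p(\mathrm i)^2$ tend to zero in $L^2(\hat{\mathbb E})$. By Lemma 9 the terms containing $K$ vanish in the limit. For $r=2$ the two terms $\Gamma(p_a,p_a)$ cancel, and the last two estimates of Corollary 8(b) suffice. For the GUE, $K=0$.

Direct differentiation gives
$$\frac{\Delta_\Pi p_a}{Np_a}=s'(u_a)-s_a^2,\qquad\frac{\Gamma_\Pi(p_a,p_b)}{Np_ap_b}=\frac{s_a-s_b}{u_{ab}},$$
where the last quotient is $s'(u_a)$ for $b=a$. With $\partial_a=\partial/\partial u_a$ we have $\partial_a\mathcal U=-c_as_a\mathcal U$. Therefore
$$\Big(\partial_a^2+1+\sum_{b\ne a}\frac{c_ac_b\,\partial_a-\partial_b}{u_{ab}}\Big)F=0,\qquad a=1,\dots,\ell. \tag{4.4}$$

*Their solutions.* By (4.4), a derivative containing some $\partial_a^2$ is a combination of derivatives of lower order. A solution is thus determined by its $2^\ell$ square-free derivatives at one point with distinct coordinates. For $\epsilon\in\{\pm1\}^\ell$ let
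$$F_\epsilon(u)=\exp\Big(\mathrm i\sum_ac_a\epsilon_au_a\Big)\prod_{a:\epsilon_a=1}\ \prod_{b:\epsilon_b=-1}(\mathrm iu_{ab})^{-c_ac_b}.$$
To check that $F_\epsilon$ solves (4.4), put
$$\theta_a=\sum_{e:\epsilon_e\ne\epsilon_a}\frac{c_e}{u_{ae}},\qquad\Theta_a=\sum_{b:\epsilon_b=\epsilon_a}\ \sum_{e:\epsilon_e\ne\epsilon_a}\frac{c_bc_e}{u_{ae}u_{be}},\qquad h_a=c_a\partial_a\log F_\epsilon=\mathrm i\epsilon_a-\theta_a .$$
The equation reads $1+h_a^2+c_a\partial_ah_a+\sum_{b\ne a}c_b(h_a-h_b)/u_{ab}=0$. Here $1+h_a^2=\theta_a^2-2\mathrm i\epsilon_a\theta_a$. The derivative and the terms with $\epsilon_b=\epsilon_a$ add up to $\Theta_a$. The remaining terms give $2\mathrm i\epsilon_a\theta_a-\theta_a^2-\Theta_a$, so the total vanishes.

The $F_\epsilon$ are distinct exponentials times rational functions, hence linearly independent. Fix a half-plane for each negative charge. On that domain $F=\sum_\epsilon A_\epsilon F_\epsilon$ with constants $A_\epsilon$.

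*The coefficients.* If $c_a=-1$, then $F$ stays bounded as $|\operatorname{Im}u_a|\to\infty$, because $|p(u_a)|$ increases. The growing exponentials must be absent. So $A_\epsilon=0$ unless $\epsilon_a=-\operatorname{sgn}\operatorname{Im}u_a$ for all negative charges.

For such an $\epsilon$, consider the point $u^y=(-\mathrm i\epsilon_ay)_a$ with $y$ large, and put $P=\sum_{a:\epsilon_a=1}c_a$. Then
$$F_\epsilon(u^y)=e^{ry}(2y)^{-P(r-P)}.$$
Every other term of $F$ differs in sign at some positive charges and at no negative ones. It is therefore $O(y^Ce^{(r-2)y})$ on the torus $|u_a-u_a^y|=a$, $1\le a\le\ell$. The function $F-A_\epsilon F_\epsilon$ is holomorphic in the enclosed polydisc, so it obeys the same bound at the center. Thus
$$A_\epsilon=\lim_{y\to\infty}e^{-ry}(2y)^{P(r-P)}F(u^y). \tag{4.5}$$

At $u^y$ we have $\mathcal U=p(-\mathrm iy)^Pp(\mathrm iy)^{r-P}$. Let $G(y)=\lim\hat{\mathbb E}|\hat p(\mathrm iy)|^r$. Then $|F(u^y)|\le G(y)$, and $F(u^y)=G(y)$ when $P=N_f$. All coefficients (4.5) with $P=N_f$ therefore equal one finite number,
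$$A_*=\lim_{y\to\infty}e^{-ry}(2y)^{N_f^2}G(y).$$
All other coefficients vanish, since $P(r-P)<N_f^2$ for $P\ne N_f$. The normalization $G(1)=1$ fixes $A_*$. Hence $F$ depends neither on the subsequence nor on the model.

*Conclusion.* For (a), place $N_f$ positive charges at each of $\pm\mathrm i$ and add pairs of opposite charges. Differentiating at coinciding pairs gives all limiting moments $\hat{\mathbb E}\prod_ls(z_l)$ with $z_l\notin\mathbb R$. As $\overline{s(z)}=s(\bar z)$ and exponential moments are bounded, these determine the limiting law of $s$, and hence of $\hat p$.

For (b), take $r$ positive charges. By (3.3),
$$\langle e^{\mathrm i\operatorname{Tr}\Xi\bar Q}\rangle\to F(\xi)/F(0),$$
where $F(0)=\lim Z_0/\mathbb E|p(\mathrm i)|^r>0$. The limit is a constant multiple of $\sum_{\epsilon:P=N_f}F_\epsilon(\xi)$. By the Harish-Chandra–Duistermaat–Heckman formula for the orbit of $\gamma$ [18], so is $\int e^{\mathrm i\operatorname{Tr}\Xi Q_U}dU$. Both equal $1$ at $\xi=0$. Since the law of $\bar Q$ is invariant under conjugation, Lévy's continuity theorem proves (b). ∎

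## 5 Microscopic limit II: weak non-Hermiticity

Let $X$ be an $N\times N$ matrix of independent standard complex Gaussians, independent of $H$. For $0\le t\le1$ put
$$\beta(t)=2\kappa N(\cosh2t\mu-1),\qquad\beta=\beta(1),\qquad J_t=D(t\mu)+\frac{\sqrt{\beta-\beta(t)}}N\,X .$$
Then $\beta\to\alpha^2/2$, $J_1=D(\mu)$ and $J_0=H+\sqrt\beta X/N$. In the notation (3.1), the covariance of $J_t$ with itself is $S$. Its covariance with $J_t^*$ is
$$\mathsf C_t=S+\kappa(e^{2t\mu}-1)T_0+\kappa(e^{-2t\mu}-1)T_0^{-1}+\frac{\beta-\beta(t)}N\,\Pi .$$
These covariances are weak. The row sum of $\mathsf C_t$ is $1+\beta/N$ for every $t$, so the derivative $\dot{\mathsf C}_t$ is null.

*Proof of Theorem 2.* Apply Proposition 7 to $N_f$ copies of $J_1$ and $N_f$ copies of $J_1^*$, with $\Xi=\mathrm iM$. The exponent is
$$-\operatorname{Tr}M\bar Q+\beta\sum_{a\le N_f<b}|\bar Q^{ab}|^2=-\operatorname{Tr}M\bar Q-\frac\beta8\operatorname{Tr}[\bar Q,\gamma]^2 .$$
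Now use Proposition 10(b), the bound (3.4), and the symmetry $Q_U\to-Q_U$ of the limiting law. For $Z_{\rm bar}$ all covariances equal $S$, so $Z_{\rm bar}$ is the value of $Z_{\rm iso}$ at $\mu=0$. ∎

### 5.1 Replacing the chemical potential by noise

From now on $r\ge4$. Call a function *homogeneous* if $\psi(cz)=c^r\psi(z)$ for all real $c$. Fix non-real points $\zeta_1,\dots,\zeta_\ell$ and a continuous homogeneous $\psi$ on $\mathbb C^\ell$. Write $\psi[J]=\psi(p_J(\zeta_1),\dots,p_J(\zeta_\ell))$.

**Lemma 11.** $\mathbb E\,\psi[J_1]-\mathbb E\,\psi[J_0]=o(Z_0)$.

*Proof.* Proposition 7 gives $\mathbb E|p_{J_t}(\zeta_a)|^r=O(Z_0)$. By uniform approximation on the unit sphere we may thus assume that $\psi$ is smooth away from $0$. It is then $C^2$, with second derivatives $O(|z|^{r-2})$.

Only the covariance between $J_t$ and its conjugate varies with $t$. Gaussian interpolation and the chain rule give
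$$\frac d{dt}\mathbb E\,\psi[J_t]=\sum_{a,b}\mathbb E\Big[\frac{\partial^2\psi}{\partial z_a\partial\bar z_b}\;\Gamma_{\dot{\mathsf C}_t}\big(p_{J_t}(\zeta_a),p_{J_t^*}(\bar\zeta_b)\big)\Big].$$
With $z=(p_{J_t}(\zeta_c))_c$, each term is at most
$$C\,(\mathbb E|z|^r)^{1/2}\,\big(\mathbb E|z|^{r-4}|\Gamma_{\dot{\mathsf C}_t}|^2\big)^{1/2}.$$
Since $|z|^{r-4}\le C\sum_c|z_c|^{r-4}$, Corollary 8(a) shows that this is $o(Z_0)$, uniformly in $t$. ∎

### 5.2 Universality

Let $J^{\rm ell}=H_{\rm GUE}+\sqrt\beta X/N$, and let $Z_0^{\rm GUE}$ be the value of $Z_0$ for the GUE.

**Lemma 12.** *The ratios $\mathbb E\,\psi[J_0]/Z_0$ and $\mathbb E\,\psi[J^{\rm ell}]/Z_0^{\rm GUE}$ converge to the same limit.*

*Proof.* We treat both cases at once. By unitary invariance of $X$ we may diagonalize $H$. Then
$$p_{J_0}(\zeta)=p_H(\zeta)\,\Phi(v(\zeta)),\qquad v_j(\zeta)=\frac{\sqrt\beta}{\lambda_j-\zeta},$$
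where
$$\Phi(v)=\det(1+\operatorname{diag}(v)X)=\sum_I\det X_I\prod_{j\in I}v_j .$$
The sum runs over finite index sets, and $X_I$ is the principal submatrix. Regard $X$ as a corner of one infinite array. The minors $\det X_I$ are orthogonal, with squared norms $|I|!$. Hence
$$\mathbb E_X\,\Phi(v)\overline{\Phi(v')}=\int_0^\infty e^{-t}\prod_j(1+tv_j\bar v_j')\,dt. \tag{5.1}$$
On a compact subset of $\ell^2$ the product is at most $C(1+t)^Ce^{t/2}$. By dominated convergence, $\Phi$ extends to a continuous map from $\ell^2$ to $L^2$.

By Proposition 10(a) and Skorokhod's theorem we may assume that $\hat p\to\hat p_\infty$ almost surely. By Hurwitz's theorem the $\lambda_j$ can be labeled so that each converges to a zero of $\hat p_\infty$ or escapes to infinity. Missing entries of $v$ are set to zero. For $y>1$,
$$\sum_{|\lambda_j|>y}\varrho_j\le\sum_j\frac2{\lambda_j^2+y^2}\le\frac{4\log|\hat p(\mathrm iy)|}{y^2-1}.$$
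By (4.1), Fatou's lemma and Borel–Cantelli, $\log|\hat p_\infty(\mathrm iy)|=O(y)$ almost surely along the integers. The tails are thus uniformly small, and each $v(\zeta_a)$ converges in $\ell^2$.

It follows that $(\hat p,\Phi(v(\zeta_1)),\dots,\Phi(v(\zeta_\ell)))$ converges in law. The limit is determined by $\alpha$ and the law of $\hat p_\infty$.

For uniform integrability, note that $\det X_I$ belongs to the Wiener chaos of order $|I|$. Nelson's hypercontractive inequality [19] therefore gives $\|\Phi(v)\|_k\le\|\Phi(\sqrt{k-1}\,v)\|_2$ for $k\ge2$. Take $k=3r/2$ and use $|v_j|^2\le C\varrho_j$, (5.1) and Jensen's inequality:
$$\mathbb E_X|\Phi(v)|^{3r/2}\le\int_0^\infty e^{-t}\prod_j(1+Ct\varrho_j)^{3r/4}dt\le\int_0^\infty e^{-t}\,|\hat p(\mathrm iy_t)|^r\,dt,$$
where $y_t=(1+Ct)^{3/4}$. The last step uses the product in (4.2) and the convexity bound $(1+Ct\varrho)^{3/2}\le1+(y_t^2-1)\varrho$ for $0\le\varrho\le1$. By (4.1) the right side has bounded mean under $\hat{\mathbb E}$. With Lemma 9, $\hat p(\zeta_a)\Phi(v(\zeta_a))$ is then bounded in $L^{5r/4}$.

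Finally,
$$\frac{\mathbb E\,\psi[J_0]}{Z_0}=\frac{\hat{\mathbb E}\,\mathbb E_X\,\psi\big((\vartheta\,\hat p(\zeta_a)\Phi(v(\zeta_a)))_a\big)}{\hat{\mathbb E}|\hat p(0)|^r},\qquad\vartheta=\frac{p_H(\mathrm i)}{|p_H(\mathrm i)|}.$$
Here $\vartheta^2=1/\hat p(-\mathrm i)$, and the sign of $\vartheta$ is irrelevant because $\psi$ is even. Numerator and denominator therefore converge to limits that do not depend on the model. The denominator is bounded below. ∎

**Proposition 13.** *For every continuous homogeneous functional $\Psi$ on the space of entire functions,*
$$\frac{\mathbb E\,\Psi(p_{D(\mu)})}{Z_0}-\frac{\mathbb E\,\Psi(p_{J^{\rm ell}})}{Z_0^{\rm GUE}}\to0 .$$

*Proof.* Let $\|p\|_R=\max_{|\xi|\le R}|p(\xi)|$. By Proposition 7 and Cauchy's formula, $\mathbb E\|p\|_R^r\le C_RZ_0$ along the sequence, in either model. Choose $\varepsilon_R>0$ so small that $\|p\|_*=\sum_{R\in\mathbb N}\varepsilon_R\|p\|_R$ satisfies $\mathbb E\|p\|_*^r\le CZ_0$ in both. The set $\{\|p\|_*\le1\}$ is compact by Montel's theorem.

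Let $I_\ell p$ be the Lagrange interpolant of $p$ at $\ell$ distinct non-real points of the unit disc. Hermite's remainder formula shows that $I_\ell p\to p$ uniformly on that compact set. By continuity and homogeneity,
$$|\Psi(p)-\Psi(I_\ell p)|\le\eta_\ell\|p\|_*^r,\qquad\eta_\ell\to0 .$$
Lemmas 11 and 12 apply to $\Psi\circ I_\ell$. Now let $\ell\to\infty$. ∎

### 5.3 The correlation functions

*Proof of Theorem 1.* Let $\mathcal N(p)$ be the sum of $\phi$ over $k$-tuples of zeros of $p$ with distinct labels. Put $\Psi=W_\bullet\mathcal N$ and $\Psi(0)=0$. This functional is homogeneous, and Hurwitz's theorem makes it continuous at every $p\ne0$.

Choose $R$ so that the disc of radius $R$ contains the points $\pm\mathrm im_f$ and all coordinates of the support of $\phi$. By Jensen's formula, $p$ has at most $\log_2(\|p\|_{5R}/|p(\mathrm im_1)|)$ zeros in this disc. Since $W_\bullet$ contains the factor $p(\mathrm im_1)$, we get $|\Psi(p)|\le C\|p\|_{5R}^r$. So $\Psi$ is continuous at $0$ as well.

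Apply Proposition 13 to $\Psi$ and to $W_\bullet$. By Theorem 2, $Z_\bullet/Z_0$ has a positive limit. It remains to prove the theorem for $J^{\rm ell}$.

For $W_{\rm iso}$ this is the computation of [1, 2]. Matrix models with complex weights of the second type were solved in [23]. We recall the argument for both. Up to scale, $J^{\rm ell}$ is the elliptic ensemble with $\tau=(1+\beta/N)^{-1}$. Its rescaled eigenvalues have joint law proportional to
$$\prod_{j<l}|\xi_j-\xi_l|^2\prod_j\omega^{(N)}(d\xi_j),\qquad\omega^{(N)}=e^{-(\operatorname{Re}\xi)^2/(2N+\beta)}\,\omega_{\sqrt{2\beta}} .$$
The orthogonal polynomials are $\mathsf h_l(\xi)=He_l(\xi/\sqrt N)$, with squared norms $l!\,\tau^{-l}\sqrt{\pi(2N+\beta)}$ [2, 20]. The Mehler–Heine formula [21] states that
$$\frac{\mathsf h_l(\xi)}{\sqrt{l!}}=\Big(\frac2{\pi l}\Big)^{1/4}\Big[\cos\Big(\xi\sqrt{l/N}-\frac{l\pi}2\Big)+o(1)\Big]$$
as $l\to\infty$, uniformly for bounded $\xi\sqrt{l/N}$.

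Let $\mathcal P_j$ be the space of polynomials of degree less than $j$, and $\mathcal K^{(j)}$ its reproducing kernel. For fixed $j$, a Riemann sum gives, locally uniformly,
$$\mathcal K^{(N+j)}(\xi,\eta)\to\frac1{2\pi}\int_0^1e^{-\alpha^2t/2}\cos\big(\sqrt t(\xi-\bar\eta)\big)\frac{dt}{\sqrt t}=\mathcal K_0(\xi,\eta).$$

Let $\mathsf w$ be the monic polynomial vanishing at the nodes of (2.2). Both weighted ensembles are biorthogonal, hence determinantal [22].

For $W_{\rm iso}$, the kernel is the reproducing kernel of $\mathsf w\mathcal P_N\subset\mathcal P_{N+N_f}$. This is (2.2) with $\mathcal K^{(N+N_f)}$ in place of $\mathcal K_0$.

For $W_{\rm bar}$, the kernel is characterized by two properties in its first variable. It belongs to $\mathsf w\mathcal P_N$, and it differs from $\mathcal K^{(N)}$ by a function orthogonal to $\mathcal P_N$. It is therefore (2.2) with $\mathcal K^{(N)}$, and with the $E_b$ any basis of $\operatorname{span}(\mathsf h_N,\dots,\mathsf h_{N+r-1})$. By the three-term recurrence this span contains $\xi^l\mathsf h_{N+N_f-1}$ and $\xi^l\mathsf h_{N+N_f}$ for $l<N_f$. After normalization these $r$ functions converge to $\xi^l\cos\xi$ and $\xi^l\sin\xi$, so they form a basis for large $N$.

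At coinciding nodes we use derivatives in the usual way. The limiting denominators do not vanish. In the first case the denominator is a Gram determinant of independent functions $u^le^{-m_fu}$ on $[-1,1]$. In the second case put $\xi=\mathrm it$. By Rolle's theorem, a nonzero real combination of the functions $t^le^{\pm t}$, $l<N_f$, has at most $2N_f-1$ real zeros counted with multiplicity.

The kernels thus converge locally uniformly to $\mathcal K_\bullet$. Since $\omega^{(N)}\to\omega_\alpha$ vaguely, the theorem follows. ∎

### 5.4 Discussion of $\alpha$ as a function of $\mu$

The relation $\alpha^2=8\kappa nV\mu^2$ contains no fit parameter. It is linear in $|\mu|$, as in the effective theories of [4, 5], and replaces the tentative identification $\alpha\sim\mu^2$ of [1]. Lemma 6 shows that the current does not change the coefficient at leading order in $n$, whatever the volume.

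For massless quarks $W_{\rm iso}=|W_{\rm bar}|$, so Theorem 2 also gives the average phase of the quark determinant. For two flavors,
$$\frac{Z_{\rm bar}}{Z_{\rm iso}}\to\Big(\int_0^1e^{\alpha^2(1-u^2)/2}\,du\Big)^{-1}.$$

## 6 Conclusions

For Wegner's model with $2N_f\ge4$ dynamical quarks, under the assumptions of section 2, the weakly non-Hermitian correlation functions of [1] hold as $n\to\infty$, uniformly in the volume. The corresponding formula with the complex quark determinant holds as well. The pattern $U(2N_f)\to U(N_f)\times U(N_f)$ was not assumed. It is the content of Proposition 10(b).

The condition $d\ge3$ was used only to sum the infrared bound in Lemma 5. The same proofs therefore work for $d=2$ if $\log L=o(n)$, and for $d=1$ if $L=o(n)$.

Several cases are not covered. For $N_f=1$ we obtain the partition function but not the eigenvalue correlations, because Corollary 8(a) uses four determinants. The argument says nothing about the quenched model. At fixed $n$ the errors are small for large $n$ but are not shown to vanish as $L\to\infty$; there one expects the same formulas with a renormalized eigenvalue scale and $\alpha$. Strong non-Hermiticity at fixed $\mu$, and unitary links with a plaquette action, also remain open.

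## References

[1] G. Akemann, *Microscopic correlations of non-Hermitian Dirac operators in three-dimensional QCD*, hep-th/0106053.

[2] Y.V. Fyodorov, B.A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. **79** (1997) 557; Ann. Inst. H. Poincaré **68** (1998) 449.

[3] J.J.M. Verbaarschot and I. Zahed, Phys. Rev. Lett. **73** (1994) 2288; P.H. Damgaard and S. Nishigaki, Phys. Rev. **D57** (1998) 5299.

[4] K.B. Efetov, Phys. Rev. Lett. **79** (1997) 491.

[5] G. Akemann, Y.V. Fyodorov and G. Vernizzi, hep-th/0404063.

[6] F. Basile and G. Akemann, JHEP **12** (2007) 043.

[7] G. Akemann, M. Cikovic and M. Venker, arXiv:1610.06517.

[8] Y. Ameur and S.-S. Byun, arXiv:2101.03832.

[9] M. Osman, arXiv:2310.15001.

[10] C. Xu, F. Yang, H.-T. Yau and J. Yin, arXiv:2207.14533; H.-T. Yau and J. Yin, arXiv:2501.01718; S. Dubova, F. Yang, H.-T. Yau and J. Yin, arXiv:2507.20274.

[11] Y. Han, arXiv:2612.04018.

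[12] F. Wegner, Phys. Rev. **B19** (1979) 783.

[13] P. Hasenfratz and F. Karsch, Phys. Lett. **B125** (1983) 308; N. Hatano and D.R. Nelson, Phys. Rev. Lett. **77** (1996) 570.

[14] J. Fröhlich, B. Simon and T. Spencer, Commun. Math. Phys. **50** (1976) 79.

[15] M. Salmhofer and E. Seiler, Commun. Math. Phys. **139** (1991) 395.

[16] P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617.

[17] C. Vafa and E. Witten, Nucl. Phys. **B234** (1984) 173; Commun. Math. Phys. **95** (1984) 257.

[18] Harish-Chandra, Amer. J. Math. **79** (1957) 87; J.J. Duistermaat and G.J. Heckman, Invent. Math. **69** (1982) 259.

[19] E. Nelson, J. Funct. Anal. **12** (1973) 211.

[20] P. Di Francesco, M. Gaudin, C. Itzykson and F. Lesage, Int. J. Mod. Phys. **A9** (1994) 4257.

[21] G. Szegő, *Orthogonal Polynomials*, American Mathematical Society, 1939, chapter VIII.

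[22] A. Borodin, Nucl. Phys. **B536** (1999) 704.

[23] M.C. Bergère, hep-th/0311227; J.C. Osborn, Phys. Rev. Lett. **93** (2004) 222001.
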